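# How much workforce can hostility save? An exact ceiling for metapopulations with balanced migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metapopulation model of Das Bairagya and Chakraborty, cooperators and defectors play a prisoner's dilemma with payoffs $T>1>0>S$, migrate at rates $\mu^C$ and $\mu^D$, and are killed on arrival with probability $h$. We ask how large the workforce, i.e., the long-time mean number of cooperators relative to the carrying capacity, can be once defectors have reached every colony. For balanced (doubly stochastic) migration networks, we bound it by an explicit function of $h\mu^D$. The bound holds for any number of colonies, any migration rates and any balanced rewiring, and it is the best possible bound in terms of $h\mu^D$. Whenever it is below one, non-homogeneous fixed points approach it on all large connected balanced networks, in the limit of fast defectors and slow cooperators. These fixed points are stable if $T+S\ge1$. For the payoffs used to model the ant *Pristomyrmex punctatus*, the ceiling without hostility is 18.6%. Balance is essential. For $T\le3/2$, no hostility and a large imbalance $R$, we obtain an explicit ceiling $1-4(T-1)^2/R+O(R^{-2})$, which a star approaches when $R$ is an integer.

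**Keywords:** Evolutionary games, Tragedy of the commons, Migration, Hostility, Auxiliary functions.

## I. Introduction

The workforce of an insect colony is a common good, produced by cooperators and consumed by everyone. It is therefore exposed to the tragedy of the commons (TOC) [1]. The tragedy is called *collapsing* when the good disappears and *component* when it is only diminished [2]. A well-studied instance is the queenless ant *Pristomyrmex punctatus*, whose colonies harbor a lineage that reproduces without working [3].

Migration can soften the tragedy if the two types move at different rates. Fast diffusion of defectors produces patterns in which cooperators persist [4], and fast cheaters can stabilize a network of nests [5]. Recent work shows that such patterns increase cooperation in a model with an explicit public good [6] and on complex networks [7]. In experiments on yeast, star-shaped networks raise the fraction of cooperators [8].

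The work closest to ours is that of Das Bairagya and Chakraborty [9], who added hostility towards immigrants to a replication–selection model. They treated homogeneous states analytically and non-homogeneous ones numerically, for two and five colonies. They concluded that asymmetric migration can prevent collapse but leaves a component TOC, which hostility then removes.

How severe that component TOC must be was left open. The studies above examine particular states, and more colonies, a better topology or oscillating dynamics might do far better. Optimization results exist for a single diffusing species [10], and a ceiling on cooperation is known for a class of Markov chain dynamics [11]. Neither applies to this model.

Here we find the exact answer for balanced networks, a class that contains the complete graph and the averaged rewired ring of Ref. [9]. Once defectors are present everywhere, the least upper bound on the workforce at a given $\kappa=h\mu^D$ is

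$$
W_*(\kappa)=\min\left\{1,\ \max_{0\le n\le1}\frac{n}{T-n}\left[\kappa+\frac{n(1-n)}{1-S}\right]\right\}.\tag{1}
$$

We then show, for $T\le3/2$, how far large hubs can substitute for hostility.

We use three standard ideas: bounding time averages by auxiliary functions [12,13], the decrease of convex functionals under Markov mixing [14], and the shadow limit of one fast species [15], which has been applied to a public goods game in Ref. [16]. The main new step is to construct an auxiliary function for which the bound is exact.

## II. Game theoretical model

Consider $M$ colonies. Let $C_j$ and $D_j$ be the numbers of cooperators and defectors in colony $j$, in units of the carrying capacity. Put

$$
N=C+D,\qquad \sigma=1-S>1,\qquad \tau=T-1>0 .
$$

The per capita growth rates of cooperators and defectors in Ref. [9], including crowding, are

$$
a(C,D)=1-\sigma\frac DN-N,\qquad r(C,D)=T\frac CN-N=\frac{C(T-N)}N-D.\tag{2}
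$$

Let $Q_{ij}(t)$, piecewise continuous in $t$, be the probability that an emigrant from $i$ reaches $j$ and survives. Writing $a_j=a(C_j,D_j)$ and $r_j=r(C_j,D_j)$, the dynamics is

$$
\dot C_j=C_ja_j+\mu^C\Big(\sum_iQ_{ij}C_i-C_j\Big),\qquad
\dot D_j=D_jr_j+\mu^D\Big(\sum_iQ_{ij}D_i-D_j\Big).\tag{3}
$$

We call the network *balanced, with hostility at most $h$*, if at each time there are doubly stochastic matrices $P$ and $P'$ such that, entrywise,

$$
(1-h)P'\le Q\le P.\tag{4}
$$

This covers the following cases:

- any doubly stochastic network with edge-dependent hostilities $h_{ij}(t)\le h$, including the complete graph of Ref. [9];
- Laplacian coupling on any undirected graph, since diagonal entries are allowed;
- the ring of Ref. [9] with rewiring probability $p$, averaged over the distant node. If $h_n$ and $h_d$ are the hostilities towards near and distant colonies, then (4) holds with the mean hostility $h=ph_d+(1-p)h_n$.

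**We always assume $C_j(0)\ge0$ and $D_j(0)>0$ for all $j$.** These signs are preserved. Solutions are bounded because $Z=\sum_jN_j$ obeys $\dot Z\le TZ-Z^2/M$. The *workforce* of a trajectory is

$$
\mathcal W=\limsup_{t\to\infty}\frac1t\int_0^t\frac1M\sum_jC_j(s)\,ds .
$$

All our upper bounds rest on the following implication, obtained by integrating in time:

$$
V\ge0\quad\text{and}\quad\dot V\le\sum_j(W-C_j)\qquad\Longrightarrow\qquad\mathcal W\le W.\tag{5}
$$

For example, $V=\sum_jC_j$ satisfies $\dot V\le\sum_jC_j(1-C_j)\le\sum_j(1-C_j)$. Hence $\mathcal W\le1$.

We use the two games of Ref. [9] for illustration. Its prisoner's dilemma for the ants has $T=3/2$ and $S=-0.01$. The fitnesses of its public goods game coincide with the case $T=25/24$, $S=-1/24$.

## III. Analysis of the long-time workforce

### A. Two-class states

A simple family of states suggests the answer. Suppose cooperators stay at home, while defectors mix instantly and are killed at rate $\kappa$. A colony of size $n$ whose cooperators are at equilibrium has $a=0$. Its numbers of defectors and cooperators are then

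$$
d(n)=\frac{n(1-n)}\sigma,\qquad c(n)=n-d(n)=\frac{n(n+\sigma-1)}\sigma .
$$

Let a fraction $q$ of the colonies be of this kind, and let each of the others hold only $d(n)$ defectors. By (2), the defectors are at equilibrium when $q\,c(n)(T-n)/n=\kappa+d(n)$. The workforce $q\,c(n)$ then equals

$$
u(n)=\frac{n[\kappa+d(n)]}{T-n}.
$$

Put $U(\kappa)=\max_{[0,1]}u$, so that $W_*=\min\{1,U\}$. The function $U$ is continuous and strictly increasing.

**Lemma 1.** *Let $\kappa_1=\tau/(\sigma T)$.*

*(i) If $0\le\kappa\le\kappa_1$, the maximum of $u$ is attained at a point $n_*\in(\frac12,1]$ with $u'(n_*)=0$. For every $N\ge0$,*

$$
U(\kappa)(T-N)-N[\kappa+d(N)]=\frac{(N-n_*)^2(N+2n_*-1)}\sigma\ \ge\ 0.\tag{6}
$$

*(ii) If $\kappa\ge\kappa_1$, the maximum is attained at $n_*=1$, and $U(\kappa)=\kappa/\tau$.*

*Proof.* We have $u(0)=0$, $u>0$ on $(0,1)$, and $u'(1)=T(\kappa-\kappa_1)/\tau^2$. So in case (i) there is a critical point $n_*\in(0,1]$ with $u(n_*)>0$.

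The expression $(T-N)[u(n_*)-u(N)]$ is a cubic in $N$ with leading terms $(N^3-N^2)/\sigma$ and a double root at $n_*$. Its roots sum to one, so it factorizes as in (6). It is positive at $N=0$, so $n_*>\frac12$. It is therefore nonnegative on $[0,\infty)$, which also shows that $u(n_*)=U(\kappa)$.

In case (ii), $u$ is the sum of its value for $\kappa_1$ and $(\kappa-\kappa_1)n/(T-n)$. Both terms are largest at $n=1$. ∎

Comparing the coefficients of $N$ in (6) gives

$$
U(\kappa)+\kappa=\frac{3n_*^2-2n_*}{\sigma}\qquad(\kappa\le\kappa_1).\tag{7}
$$

### B. An inequality for a single colony

Along a general trajectory, $a$ need not vanish. We compensate for this with a multiplier $\lambda$. It must be a nondecreasing function of $C$ alone, for only then does migration of cooperators have a definite sign in the estimate below.

**Lemma 2.** *Let $0<\kappa\le\kappa_1$ and $W=U(\kappa)$. There is a positive, continuous, nondecreasing function $\lambda$ on $[0,\infty)$ such that, for all $C\ge0$ and $D>0$,*

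$$
1+\lambda(C)\,a(C,D)\le\frac{W(T-N)}{N(D+\kappa)}.\tag{8}
$$

*Proof.* From (2),

$$
\frac{Na}\sigma=d(N)-D=C-c(N).\tag{9}
$$

The function $c$ is an increasing bijection of $[0,\infty)$. Let $m(C)=\max\{c^{-1}(C),C\}$. Since $N>C$, Eq. (9) shows that $a>0$ exactly when $N<m(C)$. Define

$$
\Theta(C,N)=\frac N{N-C+\kappa}=1+\frac{C-\kappa}{N-C+\kappa},\qquad
\lambda(C)=\frac1\sigma\max\{1,\Theta(C,m(C))\}.
$$

For $0<C\le1$ we have $m=c^{-1}(C)$, and $\Theta(C,m)=[(1-m)/\sigma+\kappa/m]^{-1}$ increases with $C$. For $C\ge1$ we have $m=C$ and $\Theta(C,m)=C/\kappa$. Thus $\lambda$ is positive, continuous and nondecreasing.

By (6) and (9), the right side of (8) is at least

$$
\frac{d(N)+\kappa}{D+\kappa}=1+\frac{\Theta(C,N)}\sigma\,a .
$$

So (8) holds whenever

$$
[\Theta(C,N)-\sigma\lambda(C)]\,a\ge0.\tag{10}
$$

*Case 1: $C\ge\kappa$.* Here $\Theta\ge1$, so $\sigma\lambda(C)=\Theta(C,m(C))$. Also $\Theta$ is nonincreasing in $N$. The bracket in (10) is therefore nonnegative when $N<m(C)$, where $a>0$, and nonpositive otherwise. So (10) holds.

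*Case 2: $C<\kappa$ and $a\le0$.* Here $\Theta<1=\sigma\lambda(C)$, and (10) holds again.

*Case 3: $C<\kappa$ and $a>0$.* Now $\lambda(C)=1/\sigma$ and $0<D<d(N)$, so $N<1$. Put

$$
n=N(1+a/\sigma)=N+d(N)-D .
$$

Then $N<n\le N+N(1-N)\le1$. Since $|d'|\le1$ on $[0,1]$, we have $d(n)\ge d(N)-(n-N)=D$. Applying (6) at $n$ gives

$$
W(T-N)\ge W(T-n)\ge n[\kappa+d(n)]\ge N(1+a/\sigma)(\kappa+D),
$$

which is (8). ∎

### C. The ceiling

**Theorem 1.** *On any balanced network with hostility at most $h$, for any $M$ and any $\mu^C,\mu^D\ge0$, every trajectory with all $D_j(0)>0$ satisfies*

$$
\mathcal W\le W_*(h\mu^D).
$$

*Proof.* Let $\kappa=h\mu^D$. Choose $k\in(0,\kappa_1]$, put $W=U(k)$, and take $\lambda$ from Lemma 2 with $k$ in place of $\kappa$. Define

$$
V=\sum_j[\psi(C_j)+\phi(D_j)],\qquad
\psi(C)=\int_0^C\lambda,\qquad
\phi(D)=\frac Wk\ln\Big(1+\frac kD\Big).
$$

Both $\psi$ and $\phi$ are nonnegative and convex. Moreover $\psi'>0$, while $\phi'(D)=-W/[D(D+k)]<0$.

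For any convex differentiable $F$ and any doubly stochastic $P$,

$$
\sum_jF'(z_j)\Big(\sum_iP_{ij}z_i-z_j\Big)=\sum_{i,j}P_{ij}F'(z_j)(z_i-z_j)\le\sum_{i,j}P_{ij}[F(z_i)-F(z_j)]=0.\tag{11}
$$

Use $Q\le P$ in the equation for $C$ and $Q\ge(1-h)P'$ in the equation for $D$. Then (11) gives

$$
\dot V\le\sum_j\big[\lambda(C_j)C_ja_j+\phi'(D_j)D_j(r_j-\kappa)\big].
$$

By (2) and (8),

$$
\lambda(C)Ca+\phi'(D)D(r-k)=W+C\left[\lambda(C)a-\frac{W(T-N)}{N(D+k)}\right]\le W-C .
$$

The remaining term is

$$
\phi'(D)D(k-\kappa)=\frac{W(\kappa-k)}{D+k}\le\frac{W(\kappa-k)_+}k,
$$

where $z_+=\max\{z,0\}$. Hence (5) yields

$$
\mathcal W\le U(k)\max\{1,\kappa/k\}.
$$

If $0<\kappa\le\kappa_1$, take $k=\kappa$. If $\kappa=0$, let $k\downarrow0$. If $\kappa>\kappa_1$, take $k=\kappa_1$, which gives $\kappa/\tau$. In each case $\mathcal W\le U(\kappa)$, and we already know that $\mathcal W\le1$. ∎

## IV. Results

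### A. Without hostility ($h=0$)

For $\kappa=0$, the condition $u'(n_*)=0$ reads $2n_*^2-(3T+1)n_*+2T=0$. Together with (7), this gives

$$
W_*(0)=\frac{n_*(3n_*-2)}{1-S},\qquad n_*=\frac{3T+1-\sqrt{(9T-1)(T-1)}}4 .
$$

For $T=3/2$ we get $n_*=3/4$ and

$$
W_*(0)=\frac3{16(1-S)} .
$$

With $S=-0.01$ this is $0.18564\ldots$. A balanced metapopulation with these payoffs and no hostility therefore loses more than 81% of its workforce, whatever its size, wiring and migration rates. For the public goods game the ceiling is about $0.552$.

### B. With hostility ($h\neq0$)

Hostility enters the bound only through $\kappa=h\mu^D$, the per capita rate at which it kills defectors. For $\kappa_1\le\kappa\le\tau$ the ceiling is linear:

$$
W_*(\kappa)=\frac{h\mu^D}{T-1}.
$$

So a workforce $w\ge1/(\sigma T)$ requires $h\mu^D\ge(T-1)w$.

For the ant payoffs, the linear range begins at $\kappa_1\approx0.330$. Below it, $W_*(0.25)\approx0.513$ and $W_*(0.01)\approx0.196$. Reference [9] quotes $\mu^D$ of order $10^{-2}$ for the ants. At $\mu^D=0.01$, even complete hostility cannot keep a fifth of the workforce on a balanced network.

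### C. Sustaining non-homogeneous states near the ceiling

Let $P$ be a constant, irreducible, doubly stochastic matrix. Let $K\ge0$ vanish wherever $P$ does and have all row and column sums equal to $\kappa$. For large $\mu^D$, the matrix

$$
Q=P-K/\mu^D\tag{12}
$$

satisfies (4) with $h=\kappa/\mu^D$. Uniform hostility corresponds to $K=\kappa P$.

**Theorem 2.** *Let $0\le\kappa<T-1$ and $\varepsilon>0$. There is an $M_0$ such that the following holds for every such pair $P,K$ of size $M\ge M_0$. For all sufficiently large $\mu^D$ and sufficiently small $\mu^C>0$, system (3) with (12) has a fixed point with all $C_j,D_j>0$ and workforce greater than $W_*(\kappa)-\varepsilon$. This fixed point is linearly stable if $T+S\ge1$ or $\kappa\le\kappa_1$.*

*Proof.* **Step 1: choice of the state.** Let

$$
q(n)=\frac{u(n)}{c(n)}=\frac{\sigma\kappa+n(1-n)}{(T-n)(n+\sigma-1)} .
$$

If $\kappa\le\kappa_1$, Eq. (7) gives $u(n_*)\le n_*^2/\sigma<c(n_*)$, so $q(n_*)<1$. Also $q'(n_*)<0$, because $u'(n_*)=0$ and $c'>0$.

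If $\kappa_1<\kappa<\tau$, then $n_*=1$, $q(1)=\kappa/\tau<1$, and

$$
\frac{q'(1)}{q(1)}=\frac1\tau-\frac1{\sigma\kappa}-\frac1\sigma<\frac{1-T/\sigma}\tau .
$$

So $q'(1)<0$ whenever $T+S\ge1$.

In all cases $q$ is a nonconstant rational function, since $q(1)<1=q(\infty)$. Hence there is an open interval $I\subset(\frac12,1)$ near $n_*$ on which $u>W_*(\kappa)-\varepsilon$, $0<q<1$ and $q'\ne0$. Where stability is claimed, we can also require $q'<0$ on $I$.

For all large $M$, the interval $q(I)$ contains a multiple $q_0=q(n)$ of $1/M$. Fix this $n\in I$ and any set $A$ of $q_0M$ colonies.

**Step 2: the limiting system.** Consider

$$
\dot C_j=C_j\,a(C_j,z),\qquad \dot z=z\Big[\frac1M\sum_jr(C_j,z)-\kappa\Big].\tag{13}
$$

By Sec. III A, it has the fixed point with $z=d(n)$, $C_j=c(n)$ on $A$, and $C_j=0$ off $A$. Its workforce is $u(n)$. Let $J_0$ be its Jacobian.

Each colony outside $A$ contributes the eigenvalue $a(0,z)=1-\sigma-z<0$. Zero-sum perturbations of the $C_j$ within $A$ have eigenvalue $c\,a_C=c\,(1-2n)/n<0$. Here and below, subscripts $C$, $D$ and $z$ denote partial derivatives.

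The last two eigenvalues belong to the planar system

$$
\dot C=Ca(C,z),\qquad \dot z=z\,\Gamma(C,z),\qquad \Gamma=q_0r(C,z)-(1-q_0)z-\kappa .
$$

Its trace is negative, because $a_C<0$ and $r_D<0$. To find its determinant, differentiate the identities

$$
a(c(s),d(s))=0,\qquad \Gamma(c(s),d(s))=[q_0-q(s)]\,\frac{c(s)(T-s)}s
$$

at $s=n$. They give

$$
c\,d\,(a_C\Gamma_z-a_D\Gamma_C)=\frac{c^2d\,(T-n)}{n\,c'}\;a_D\,q'(n).
$$

Since $a_D<0$, the determinant has the sign of $-q'(n)$. So $J_0$ is invertible, and it is stable if $q'(n)<0$.

**Step 3: finite migration rates.** Write $D_j=z+\eta_j$ with $\sum_j\eta_j=0$, and put $\epsilon=1/\mu^D$. Let $L$ be the restriction of $P^{\mathsf T}-\mathrm{Id}$ to zero-sum vectors. By the Perron–Frobenius theorem, its eigenvalues have negative real parts.

With $X=(C,z)$, system (3) takes the form

$$
\dot X=F(X,\eta,\epsilon,\mu^C),\qquad \epsilon\dot\eta=L\eta+\epsilon Y(X,\eta).
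$$

Here $F$ and $Y$ are smooth near our fixed point, and $F(X,0,0,0)$ is the right side of (13). Since $J_0$ and $L$ are invertible, the implicit function theorem continues the fixed point to small $(\epsilon,\mu^C)$.

Let $J$ be the full Jacobian there. As $(\epsilon,\mu^C)\to0$,

$$
\epsilon J\to\operatorname{diag}(0,L),\qquad \epsilon^{M-1}\det(J-s)\to\det L\,\det(J_0-s),
$$

the latter locally uniformly in $s\in\mathbb C$. So $M-1$ eigenvalues of $J$ are asymptotic to those of $L/\epsilon$, and the other $M+1$ converge to those of $J_0$. This proves the stability claim.

**Step 4: positivity.** Only the $C_j$ with $j\notin A$ are in question. They satisfy

$$
(\mu^C-a_j)C_j-\mu^C\sum_{i\notin A}Q_{ij}C_i=\mu^C\sum_{i\in A}Q_{ij}C_i\ge0,
$$

with $a_j<0$. The matrix on the left is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative, so $C_j\ge0$. If some $C_j$ vanished, so would every $C_i$ with $Q_{ij}>0$. By irreducibility all $C_i$ would vanish, which is false on $A$. ∎

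Since $W_*(\kappa)\to1$ as $\kappa\uparrow\tau$, and (4) allows less hostility than $h$, the value one is also approached for every $\kappa\ge\tau$. Thus (1) is the exact supremum for every $\kappa\ge0$.

### D. Tragedy of the commons

**Three colonies are nearly optimal.** Take the ant payoffs, $h=0$ and $M=3$. The equation $q(n)=1/3$ has the root $n\approx0.74493$, at which $q'<0$. Steps 2–4 give stable states whose workforce tends to $c(n)/3\approx0.18560$. No balanced network of any size improves on this by as much as $5\times10^{-5}$.

**Homogeneous states are never optimal for $0<\kappa<T-1$.** Let $Q=(1-h)P$, and consider a homogeneous fixed point with cooperator fraction $x\in(0,1)$. It has $a=h\mu^C\ge0$, which implies $N\le x$. It also has $r=\kappa$, which implies $\tau x\le r-a\le\kappa$. Its workforce therefore obeys

$$
xN\le(\kappa/\tau)^2\le W_*(\kappa)^2 .
$$

So the homogeneous states of Ref. [9] reach at most the square of the ceiling. Approaching the ceiling as in Theorem 2 instead abandons some colonies, which then absorb defectors without letting them breed.

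**Nasty neighbors and dear enemies share a ceiling.** On the averaged rewired ring, Theorem 1 depends only on the mean hostility. Theorem 2 applies with any fixed ratio $h_n:h_d$. At equal mean hostility, the two behaviors may perform differently at given finite rates, but for large rings they have the same supremum.

## V. Metapopulation with hubs

We now drop balance and set $h=0$, so that $Q(t)$ is a stochastic matrix. We say that the network has *imbalance at most $R$* if there is a constant vector $\pi$ with

$$
\sum_i\pi_iQ_{ij}(t)=\pi_j,\qquad 1\le\pi_j\le R .
$$

If emigrants choose a uniformly random neighbor in an undirected graph, $R$ can be taken to be the ratio of the largest degree to the smallest.

Put $\zeta=(R-1)/(R+1)$. For large $R$, let $b$ be the smaller root of

$$
b^2-(2T-1)\zeta b+T(T-1)=0,\tag{14}
$$

and define $W_R=T-\zeta b$. At $\zeta=1$ the roots are $\tau$ and $T$. Expanding about the first gives

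$$
b=\tau+\frac{2\tau(2T-1)}R+O(R^{-2}),\qquad W_R=1-\frac{4(T-1)^2}R+O(R^{-2}).
$$

**Theorem 3.** *Let $1<T\le3/2$ and $h=0$. There is an $R_0=R_0(T,S)$ such that the following hold for $R\ge R_0$.*

*(i) On every network with imbalance at most $R$, for any migration rates, every trajectory with all $D_j(0)>0$ has $\mathcal W\le W_R$.*

*(ii) For integer $R$ and suitable migration rates, the star with $R$ leaves has linearly stable fixed points with workforce arbitrarily close to $W_R$.*

*Proof.* Put $n_1=T-b$ and $n_2=T+b$. Equation (14) and the definition of $W_R$ say that

$$
Rn_1(1-n_1)=n_2(n_2-1),\qquad W_R=\frac{Rn_1+n_2}{R+1}.\tag{15}
$$

(i) Define $\alpha$ and $\beta$ by

$$
2\beta n_1=1+\beta+\alpha,\qquad 2\beta n_2=1+\beta+\alpha R .
$$

Then $\beta=[2n_1-1-4b/(R-1)]^{-1}$ and $\alpha=4\beta b/(R-1)$. As $R\to\infty$, we have $\beta\to1$ and $\alpha R\to4\tau$. Take

$$
V=\beta\sum_jC_j+\sum_j\pi_j\,\phi(D_j/\pi_j),\qquad \phi(v)=\int_v^\infty\Big(\frac\alpha s-4\Big)_+ds .
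$$

Migration conserves the first sum. It does not increase the second, by the argument of (11) with weights $\pi_iQ_{ij}$, since $\phi$ is convex. Therefore

$$
\dot V+\sum_jC_j\le\sum_jG_{\pi_j}(C_j,D_j),\qquad G_w=C+\beta Ca-(\alpha w-4D)_+\,r .
$$

Appendix A shows that $G_w\le W_R$ for all $w\in[1,R]$ when $R$ is large. Now apply (5).

(ii) Choose $m_2$ slightly above $n_2$, and $m_1$ near $n_1$ with $Rm_1(1-m_1)=m_2(m_2-1)$. Since $dm_1/dm_2=O(1/R)$, we have $m_1+m_2>2T$. Set

$$
\mu^C=\frac{m_2(m_2-1)}{Rm_1-m_2}>0 .
$$

The state with $m_1$ cooperators on each leaf, $m_2$ on the hub and no defectors is then a fixed point. Its Jacobian is block triangular.

The cooperator block has nonnegative off-diagonal entries and maps the positive vector $(C_j)$ to $(-C_j^2)$. It is therefore stable.

The defector block is $\operatorname{diag}(T-C_j)+\mu^D(Q^{\mathsf T}-\mathrm{Id})$. As $\mu^D\to\infty$, its leading eigenvalue tends to

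$$
\frac{\sum_j\pi_j(T-C_j)}{\sum_j\pi_j}=T-\frac{m_1+m_2}2<0 .
$$

So for large $\mu^D$ the fixed point is stable, and it attracts nearby states with all $D_j>0$. By (15), its workforce tends to $W_R$ as $m_2\downarrow n_2$. ∎

For the ant payoffs, the unavoidable loss is $1/R+O(R^{-2})$. An overcrowded hub thus does the work of hostility, although no finite imbalance removes the loss entirely.

## VI. Conclusion

Reference [9] concluded, from small examples, that asymmetric migration without hostility leaves a component TOC. Theorems 1 and 2 prove this for every balanced network, find the smallest possible loss, and give the exact trade-off between workforce and the rate at which defectors are killed. Neither oscillations nor balanced rewiring can exceed the supremum set by stationary states with two classes of colonies. For $T\le3/2$, Theorem 3 shows that large hubs reduce the loss to the order of the inverse imbalance.

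Our sharpness results optimize over the migration rates. At prescribed finite values of $\mu^C$ and $\mu^D$ the bounds remain valid, but we do not claim that they are attained. The optimum at such rates remains open, as does the ceiling for moderate imbalance or for hubs with $T>3/2$.

## Appendix A: The inequality $G_w\le W_R$

The function $G_w$ is nonincreasing in $w$ where $r\ge0$, and nondecreasing where $r\le0$. So it suffices to bound $G_1$ on $\{r\ge0\}$ and $G_R$ on $\{r\le0\}$.

**The axis $D=0$.** Here $a=1-C$ and $r=T-C$. Completing squares gives

$$
G_1=\beta n_1^2-\alpha T-\beta(C-n_1)^2,\qquad G_R=\beta n_2^2-\alpha RT-\beta(C-n_2)^2 .
$$

The two maxima agree, since $\beta(n_2^2-n_1^2)=4\beta Tb=\alpha(R-1)T$. By (15), their average with weights $R$ and $1$ is $W_R$. Hence

$$
G_1(C,0)\le W_R,\qquad G_R(C,0)\le W_R.\tag{A1}
$$

For the rest, write $y=D/N$ and

$$
E=1-C-Ca=(1-C)^2+CD+\sigma Cy .
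$$

Outside any neighborhood of $(1,0)$, $E$ is bounded below by a positive constant.

**The region $r\ge0$.** This region is bounded, since $N\le T$ on it. There $1-G_1\to E$ uniformly as $R\to\infty$, while $W_R\to1$. So for large $R$ the inequality holds outside any fixed neighborhood of $(1,0)$.

Near $(1,0)$, the function $G_1$ is Lipschitz, and for $D\neq\alpha/4$,

$$
\partial_DG_1\le\beta Ca_D+4r+\alpha|r_D| .
$$

The right side tends to $-(1+\sigma)+4\tau<0$ as $R\to\infty$ and $(C,D)\to(1,0)$. So for large $R$, $G_1$ decreases in $D$ on a fixed small rectangle at $(1,0)$, and (A1) applies.

**The region $r\le0$.** Take $R$ so large that $\alpha R\le4$, $\beta\ge0.9$ and $W_R\ge1/2$.

- If $D\ge1$, then $a\le-C$, so $G_R\le C-\beta C^2<1/2$.
- If $D\le1$ and $C\ge10$, then $G_R\le C+\beta C(1-C)+4(C+1)<0$.

On the remaining bounded set, $1-G_R$ converges uniformly to

$$
H=E+4(\tau-D)_+\,r .
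$$

For $D\ge\tau$ we have $H=E$, which is bounded away from zero. For $D<\tau$, the identity $\tau-D-r=C-1+Ty$ gives

$$
H=(2T-1-C-2D-Ty)^2+yB,\qquad B=CN+\sigma C-2TC+2T-T^2y .
$$

Since $T\le3/2$, we have $B\ge C^2-2C+2T-T^2y$.

- If $C\le1/4$, then $B\ge-\frac12+2T-T^2\ge\frac14$.
- If $C\ge1/4$, then $D<\frac12$ gives $y\le\frac23$, so $B\ge-1+2T-\frac23T^2\ge\frac13$.

Hence $H$ is bounded away from zero outside any neighborhood of $(2T-1,0)$, and the inequality holds there for large $R$.

At $(2T-1,0)$ we have $H=0$, and $H\ge y/4$ nearby, so $\partial_DH>0$. Near this point $1-G_R\to H$ together with its first derivatives. So for large $R$, $G_R$ decreases in $D$ on a fixed small rectangle at $(2T-1,0)$, and (A1) completes the proof. ∎
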